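# The Memory Cost of Best-of-Both-Worlds Regret in Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory a $K$-armed bandit algorithm needs to perform well on both stochastic and oblivious adversarial losses. Either goal alone can be met with polylogarithmic memory, whereas the known algorithms that meet both keep a statistic for every arm. We determine the trade-off up to polylogarithmic factors. Let $T$ be the horizon and $0=\Delta_1\le\dots\le\Delta_K$ the sorted gaps. For every $s<K$, we give an algorithm with $\tilde O(s)$ bits of memory, adversarial regret $\tilde O(\sqrt{KT})$, and stochastic regret

$$\tilde O\Big(\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac{K}{\Delta_{s+1}+\sqrt{K/T}}\Big).$$

We prove a matching lower bound for every nondegenerate gap profile. In particular, with at most $K/800$ bits, near-optimal adversarial regret forces $\tilde\Omega(\sqrt{KT})$ regret on a stochastic instance whose positive gaps all equal $1/4$. The classical best-of-both-worlds guarantee therefore requires linear memory.

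## 1 Introduction

Multi-armed bandits have two standard benchmarks. On stochastic losses, the optimal regret is of order $\sum_{i:\Delta_i>0}\log T/\Delta_i$ [LR85]. On adversarial losses, it is $\tilde\Theta(\sqrt{KT})$ [ACFS02]. Bubeck and Slivkins [BS12] showed that one algorithm can attain both rates up to logarithmic factors without being told which environment it faces. Such *best-of-both-worlds* guarantees have since been made optimal up to constants [ZS21].

A separate line of work considers learners that cannot store a statistic for each arm. A constant number of words suffices for near-optimal stochastic regret [LPSY18]. Sublinear adversarial regret is possible with polylogarithmic memory [BGW+26, BCC26].

These two lines do not combine in an obvious way. A best-of-both-worlds learner can afford to neglect an arm because it remembers how badly that arm has performed. A small-memory learner must forget this information for almost every arm. We therefore ask:

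> *What stochastic regret can a learner with limited memory achieve if it must also have near-optimal adversarial regret?*

**Contribution.** We answer this question up to polylogarithmic factors in regret and memory. With about $s$ bits and adversarial regret at most $\rho T$, where $\rho\ge\mathrm{polylog}(T)\sqrt{K/T}$, the optimal stochastic regret is

$$\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac{K}{\Delta_{s+1}+\rho}.\tag{1}$$

Theorem 3.2 gives the upper bound and Theorem 5.1 the lower bound. They match for each gap profile, in the worst case over arm labels, provided the profile is *nondegenerate*: at least half of the gaps are positive, and the positive gaps lie in $[6\rho,1/4]$. The upper bound in the abstract needs no such condition.

The second term of (1) is the cost of limited memory. Every arm that the learner cannot remember costs as much as the best such arm, however large its own gap is. This term is absent when the memory limit or the adversarial requirement is removed.

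### 1.1 Related Works

**Best of both worlds.** The algorithms of [BS12, SS14, AC16, ZS21, Zha26b] maintain per-arm statistics. Our monitoring procedure uses a principle of [BS12]: an arm's past deficit pays for checking it rarely, and a failed check triggers a permanent switch to an adversarial algorithm. Its phases resemble those of [GKT19]. Treating an adversarial learner on the non-candidate arms as a single option appears in [DWZ23].

**Learning with bounded memory.** Liau et al. [LPSY18] scan stochastic arms repeatedly at increasing precision, and our screening procedure makes such a scan safe against an adversary. For adversarial bandits, Xu and Zhao [XZ21] obtained sublinear regret with sublinear memory. Braverman et al. [BGW+26] obtained $\tilde O(KT^{2/3})$ regret with polylogarithmic memory, and $\tilde O(\sqrt{KT})$ when the best arm's losses arrive in random order. The polylogarithmic-memory problem is also treated in [BCC26] and [XWH+26, Appendix D]. To our knowledge, no earlier work gives a best-of-both-worlds algorithm with sublinear memory, or a memory lower bound for this goal.

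**Sources of other techniques.** We need an adversarial subroutine whose guarantee holds with high probability on every prefix (Lemma 3.1). We prove it in full, but do not claim its worst-case rate as a contribution. From Zhang [Zha26a], it takes the use of challengers on dyadic intervals that initially follow a reference learner. It also takes from that work the random separation of their rounds from the reference learner's, and the use of observable credit to measure their improvement. Random pools with eviction, and the analysis of a hypothetical entry of the best arm, come from [PZ23, PR23]. Our lower bound combines a change of measure on a time window, as in [GM11], with a union bound over memory states. A related argument for removing advice appears in [PR23].

## 2 Preliminaries and Notation

**Notation.** We write $[n]=\{1,\dots,n\}$, assume $T\ge K\ge2$, and set

$$L\triangleq\lceil20\log T\rceil,\qquad\Gamma\triangleq L^9 .$$

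Here $\log$ is the natural logarithm. The symbols $O$ and $\Omega$ hide absolute constants, and a tilde hides powers of $\log T$.

**Problem setting.** A loss table $\ell\in[0,1]^{T\times K}$ is chosen before play. In round $t$, the learner plays $i_t\in[K]$ and sees only $\ell_{t,i_t}$. It knows $K$ and $T$. Its adversarial regret is

$$\mathrm{Reg}^{\rm adv}\triangleq\sup_\ell\max_{a\in[K]}\mathbb E\sum_{t=1}^T(\ell_{t,i_t}-\ell_{t,a}).$$

In a stochastic instance, the rows of $\ell$ are i.i.d. with mean $\mu$. Let $\mu^\star=\min_a\mu_a$ and $\Delta(a)=\mu_a-\mu^\star$. The *gap profile* $\Delta_1\le\dots\le\Delta_K$ lists these gaps in increasing order, and

$$\mathrm{Reg}^{\rm sto}\triangleq\mathbb E\sum_{t=1}^T\Delta(i_t).$$

For upper bounds we may assume binary losses. Replacing each observation by a Bernoulli variable with that mean amounts to rounding the table in advance, and it preserves the expected regret against every arm.

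**Memory.** A learner uses $B$ bits if everything it carries between rounds is a state in $\{0,1\}^B$. Its action and update may use this state, the round number, and fresh randomness. The update may also use the observed loss.

**Concentration.** We use the following form of Freedman's inequality, proved in Appendix A.1.

**Lemma 2.1.** *Let $(X_t)$ be a finite adapted sequence with $|X_t|\le1$ and $\sum_t\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le v$ almost surely. With probability at least $1-2e^{-L}$, all partial sums of $X_t-\mathbb E[X_t\mid\mathcal F_{t-1}]$ have absolute value at most $2\sqrt{vL}+L$. If $r\in(0,1]$ and $v\ge100L/r^2$, this quantity is at most $vr/4$.*

## 3 Algorithm: Screening and Monitoring

The algorithm uses the following subroutine, constructed in Appendix A.2.

**Lemma 3.1.** *For every nonempty $V\subseteq[K]$ and integer $n\ge1$, there is a learner $\mathsf{Base}(V,n)$ that plays arms in $V$ and stores $O(L^9)$ bits in addition to $V$. On every fixed binary table, with probability at least $1-T^{-10}$,*

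$$\sum_{u\le t}(\ell_{u,i_u}-\ell_{u,a})\le\Gamma\sqrt{Kn}\qquad\text{for all }a\in V\text{ and }t\le\min\{n,T\}.$$

**Algorithm intuition.** We spend our memory on about the $s$ best arms, since these have the smallest deficits and need the closest attention. One copy of $\mathsf{Base}$ represents all the other arms. If we run it on $\tilde O(K/r^2)$ randomly chosen rounds, its average loss lower-bounds the average loss of every forgotten arm, up to error $r$. For $r$ of order $\Delta_{s+1}$, this certifies that all forgotten arms are falling behind, at cost $\tilde O(K/r)$.

It remains to find the arms to remember, and the right $r$, without trusting that the losses are stochastic. We test the arms one at a time against $\mathsf{Base}$ and abandon any test that becomes expensive.

---

**Algorithm 1: Screening and monitoring**

**Input:** capacity $s\in[K-1]$ and tolerance $\rho\in[0,1]$.

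To *fall back* means to run a fresh $\mathsf{Base}([K],T)$ in all remaining rounds. Execution stops after round $T$.

**Screening.** For $r=1,\frac12,\frac14,\dots$, run the following *stage*.

1. If $\Gamma^2K/r^2>T$, fall back.
2. Set $n=100L/r^2$ and start a fresh $\mathsf{Base}([K],Kn)$. For each $a\in[K]$ in turn, set $Y=D=0$ and repeat the following for $n$ rounds.
   - With probability $1/2$, play $a$ and add the loss to both $Y$ and $D$.
   - Otherwise, give the round to $\mathsf{Base}$ and subtract the loss from $D$.
   - If $D>17rn$, abandon $a$ and move to the next arm.

   An arm that is not abandoned receives the estimate $2Y/n$. Store only the $s+1$ smallest estimates $c_{(1)}\le\dots\le c_{(s+1)}$ and their arms.
3. If there are fewer than $s+1$ estimates, or if $w\triangleq c_{(s+1)}-c_{(1)}>34r$, fall back.
4. If $w\ge14r$ or $r\le\rho/14$, proceed to monitoring.

**Monitoring.** Let $A$ contain the arms with the $s$ smallest estimates. The *units* are the arms in $A$ and an extra unit $0$. Each $i\in A$ is *active*, and its *center* $c_i$ is its estimate. Unit $0$ is *frozen*, with $c_0=c_{(s+1)}$. Every unit has *radius* $r_i=r$. Repeat the following *phase*.

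5. Let $c^\star$ be the smallest active center. Permanently freeze every active unit with $c_i-c^\star\ge14r$.
6. Set $n_i=100L/r_i^2$ for $i\in A$, $n_0=100\Gamma^2K/r_0^2$, and $\tau=\sum_in_i$. Set all $Y_i=0$ and start a fresh $\mathsf{Base}([K]\setminus A,2n_0)$.
7. For $t=1,\dots,\tau$:
   - Draw unit $i$ with probability $n_i/\tau$. Play arm $i$, or give the round to $\mathsf{Base}$ if $i=0$. Add the loss to $Y_i$.
   - Raise an *alarm* and fall back if unit $0$ has been drawn $2n_0$ times in this phase, or if some unit $j$ has $|Y_j/n_j-c_jt/\tau|>2r_j$.
8. Halve $r$. For each active unit, set $c_i=Y_i/n_i$ and $r_i=r$.

---

**Algorithm walkthrough.** On stochastic losses, $w$ estimates $\Delta_{s+1}$. Screening ends when this gap becomes visible or when the tolerance makes further precision unnecessary. Monitoring then refines the estimates of the active arms. A frozen unit keeps its center, radius and sampling budget, so it costs the same amount in every later phase. The alarm checks that each unit's losses remain consistent with its center.

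**Theorem 3.2.** *Algorithm 1 uses $O(sL+L^9)$ bits and satisfies*

$$\mathrm{Reg}^{\rm adv}\le\rho T+O\big(L^{10}\sqrt{KT}\big).$$

*On every stochastic instance whose positive gaps are all at least $\rho$,*

$$\mathrm{Reg}^{\rm sto}=O\Big(L^2\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac{L^{19}K}{\Delta_{s+1}+\rho}\Big).$$

For $\rho=0$, the condition on the gaps is vacuous. Since $\mathrm{Reg}^{\rm sto}\le\mathrm{Reg}^{\rm adv}$, taking the smaller of the two bounds gives the guarantee in the abstract.

**Proof overview.** A stage at radius $r$ costs $\tilde O(K/r)$ on every table. During a phase of length $\tau$, an arm represented by a frozen unit $i$ can gain only $O(r_i\tau)$ before the alarm is raised. After the unit's first frozen phase, this gain is covered by the deficit from the preceding phase. On stochastic losses, no alarm occurs with high probability, and every radius stays above a constant multiple of the corresponding gap.

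## 4 Proof of Theorem 3.2

The algorithm stores one copy of $\mathsf{Base}$ and $O(s)$ integers of $O(L)$ bits, since each center is a ratio of two such integers. This gives the memory bound.

Call a stage, a phase, or the fallback a *block*. There are at most $L$ stages by line 1. There are at most $L$ phases because phase $p$ has planned length at least $4^{p-1}$.

Within a block, the rounds offered to $\mathsf{Base}$ are selected by independent draws. Conditional on the earlier history, the table, and these draws, $\mathsf{Base}$ faces a fixed table. Lemma 3.1 covers every prefix, so it also applies at the block's random endpoint.

Each block uses Lemma 3.1 once and Lemma 2.1 at most $2K+3$ times. These events fail with conditional probability at most $T^{-8}$, and at most $T$ blocks are played. Failures therefore contribute $O(1)$ to the expected regret.

**Step 1: bound the cost of screening.**

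**Lemma 4.1.** *On every table, the conditional expected regret of a stage at radius $r$ against any fixed arm $a$ is $O(\Gamma^2K/r)$.*

*Proof.* Let $P$ and $P'$ be the learner's total losses on the $\mathsf{Base}$ rounds and on the test rounds. Let $U$ and $U'$ be the corresponding losses of $a$. The regret equals

$$2(P-U)+(P'-P)+(U-U').$$

Lemma 3.1 gives $P-U\le\Gamma K\sqrt n$. The difference $P'-P$ is the sum of the final values of $D$, so it is at most $K(17rn+1)$. The fair coins and Lemma 2.1 give $U-U'\le2\sqrt{KnL}+L$. Substituting $n=100L/r^2$ proves the claim. ∎

**Step 2: control the centers.** Write $c_p^\star$ and $\tau_p$ for the values of $c^\star$ and $\tau$ in phase $p$. We regard unit $0$ as frozen at the start of phase $1$. Call it *exceptional* if screening ended with $w<14r$, in which case $r_0\le\rho/14$.

**Lemma 4.2.** *On every run, the following hold in each phase $p$.*

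- *Every unit satisfies $c_i-c_p^\star\le40r_i$.*
- *Every frozen unit that is not exceptional satisfies $c_i-c_p^\star\ge10r_i$. An exceptional unit satisfies $c_0-c_p^\star\ge-4r_0$.*
- *If $p\ge2$, then $\tau_p\le4\tau_{p-1}$.*

*Proof.* If a phase at radius $r$ ends without an alarm, each active center moves by at most $2r$. Line 5 never freezes the minimizer, so $c^\star$ also moves by at most $2r$. Its total movement from that phase onward is therefore at most $4r$.

An active unit has $c_i-c^\star<14r_i$. Now consider a unit at the moment it is frozen, at radius $r$. In phase $1$, line 3 gives $0\le c_i-c^\star\le34r$. In a later phase, this difference was previously below $28r$, and each of its two terms has moved by at most $4r$. It is therefore at most $36r$. Unless the unit is exceptional, the difference is also at least $14r$. Allowing for the subsequent movement of $c^\star$ proves the first two claims.

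The last claim holds because each $n_i$ either stays fixed or is multiplied by four. ∎

**Step 3: bound the adversarial regret.** Fix a table and an arm $a$. Every stage that passes line 1 has $\Gamma^2K/r\le\Gamma\sqrt{KT}$. By Lemma 4.1 and a geometric sum, screening costs $O(\Gamma\sqrt{KT})$. The fallback has the same bound, and the round that raises an alarm costs at most one.

Let $t_p$ be the number of alarm-free rounds played in phase $p$. Then $t_p=\tau_p$ in every phase except possibly the last. Define $Q_p=\sum_jn_jr_j$, using the values in phase $p$. We have $\sum_jn_jr_j^2\le200\Gamma^2K$. Line 1 thus gives $\tau_1\le200T$, and Lemma 4.2 gives $\tau_p\le4T$ for $p\ge2$. By Cauchy–Schwarz,

$$Q_p\le\sqrt{200\Gamma^2K\tau_p}\le200\,\Gamma\sqrt{KT}.\tag{2}$$

By the alarm rule and Lemma 4.2, the learner's loss in the $t_p$ alarm-free rounds satisfies

$$\sum_jY_j\le\sum_jn_j\Big(\frac{c_jt_p}{\tau_p}+2r_j\Big)\le c_p^\star t_p+42Q_p.\tag{3}$$

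Let $i=a$ if $a\in A$, and $i=0$ otherwise. Let $U_p$ be the total loss of $a$ in the same $t_p$ rounds. By Lemma 2.1, its loss on those rounds in which unit $i$ is drawn is at most $n_iU_p/\tau_p+n_ir_i/4$. If $i=a$, this loss is $Y_i$. If $i=0$, Lemma 3.1 shows that $Y_0$ exceeds it by at most $\Gamma\sqrt{2Kn_0}\le n_0r_0/4$. In both cases, the alarm rule gives

$$U_p\ge\tau_p\Big(\frac{Y_i}{n_i}-\frac{r_i}2\Big)\ge c_it_p-\frac52r_i\tau_p.$$

Together with (3), this bounds the regret in phase $p$ by

$$42Q_p+\frac52r_i\tau_p-(c_i-c_p^\star)t_p.\tag{4}$$

Let $f$ be the phase at whose start $i$ is frozen, with $f=\infty$ if this never happens. For $p\le f$, the radius $r_i$ is the smallest one, so the middle term of (4) is at most $\frac52Q_p$. For $p>f$, it is at most $10r_it_{p-1}$.

If $i$ is not exceptional, the last term of (4) is nonpositive for $p<f$ and at most $-10r_it_p$ for $p\ge f$. These terms cancel the middle terms of all phases after $f$.

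If $i$ is exceptional, the middle terms after phase $1$ and all the last terms sum to at most $14r_0T\le\rho T$.

Monitoring therefore costs at most $45\sum_pQ_p+\rho T$. Applying (2) to at most $L$ phases proves the adversarial bound.

**Step 4: bound the stochastic regret.** Once $A$ is chosen, define $\mu_0=\min_{a\notin A}\mu_a$ and $\Delta(0)=\mu_0-\mu^\star$.

**Lemma 4.3.** *Suppose all positive gaps are at least $\rho$. With probability at least $1-T^{-7}$:*

- *(a) Every radius reached in screening satisfies $\Delta_{s+1}\le32r$ and $\rho\le28r$.*
- *(b) The algorithm can fall back only at line 1.*
- *(c) In each phase, $|c_i-\mu_i|\le r_i$ for every unit, and some optimal arm is active.*

*Proof.* Claim (a) holds at $r=1$. Suppose it holds at the start of a stage.

While $a$ is tested, the conditional mean increment of $D$ is at most $\Delta(a)/2$. Lemma 2.1 gives $D\le n\Delta(a)/2+nr/4$ throughout the test. Hence none of the $s+1$ best arms is abandoned. The same lemma places every completed estimate within $r$ of its mean. Consequently,

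$$|c_{(1)}-\mu^\star|\le r,\qquad|c_{(s+1)}-\mu^\star-\Delta_{s+1}|\le r,\qquad|w-\Delta_{s+1}|\le2r.$$

Thus line 3 does not cause a fallback. If screening continues, then $\Delta_{s+1}<16r$ and $\rho<14r$, which gives (a) at radius $r/2$.

Now suppose monitoring begins. The arm with estimate $c_{(s+1)}$ lies outside $A$, so $\mu_0\le c_0+r$. Some best arm outside $A$ is among the $s+1$ best overall. It therefore has an estimate, which is at least $c_0$, and so $\mu_0\ge c_0-r$.

The set $A$ also contains an optimal arm. If $w\ge14r$, an optimal arm has an estimate of at most $c_{(1)}+2r<c_{(s+1)}$. Otherwise $r\le\rho/14$, and the arm with the smallest estimate has gap at most $2r<\rho$, so it is optimal.

Consider a phase whose centers satisfy $|c_i-\mu_i|\le r_i$. An active optimal arm has $c_i-c^\star\le2r$ and is not frozen. We claim that, throughout the phase,

$$\Big|\frac{Y_i}{n_i}-\frac{\mu_it}{\tau}\Big|\le\frac{r_i}2\qquad\text{for every unit }i.\tag{5}$$

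For $i\in A$, this follows from Lemma 2.1. For $i=0$, the lower bound on $Y_0$ follows from the same lemma, because each arm outside $A$ has mean at least $\mu_0$. For the upper bound, apply Lemma 2.1 to the losses of a best outside arm on the rounds of unit $0$, and add the regret bound $n_0r_0/4$ of $\mathsf{Base}$.

Lemma 2.1 also shows that unit $0$ is drawn fewer than $2n_0$ times. By (5), no alarm occurs, and the new centers are accurate to the halved radius. Induction completes the proof. ∎

Call a block *sound* if the assertions of Lemma 4.3 hold up to and including its start. This is determined by the history at that time. The other blocks contribute at most one to the expected regret.

The block, unit and arm used in a round are chosen independently of that round's losses. On the rounds of any block or unit, the expected sum of gaps therefore equals the expected regret against an optimal arm.

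By (a), sound blocks involve only screening radii $r\ge(\Delta_{s+1}+\rho)/60$. A fallback at line 1 costs at most $\Gamma\sqrt{KT}+1\le\Gamma^2K/r+1$. Together with Lemma 4.1, this shows that the sound stages and the fallback cost

$$O\Big(\frac{\Gamma^2K}{\Delta_{s+1}+\rho}\Big).$$

In a sound phase, $c^\star\le\mu^\star+r$. Lemma 4.2 then gives, for every unit,

$$\Delta(i)\le c_i+r_i-c^\star+r\le42r_i.$$

Unit $i$ is drawn at most $n_i$ times in expectation. A suboptimal arm $i\in A$ thus costs at most $n_i\Delta(i)=O(L/\Delta(i))$, and an optimal arm costs nothing. Comparing $\mathsf{Base}$ with a best outside arm bounds the cost of unit $0$ by

$$n_0\Delta(0)+\Gamma\sqrt{2Kn_0}+1=O(n_0r_0)=O\Big(\frac{\Gamma^2K}{\Delta_{s+1}+\rho}\Big).$$

Summing over at most $L$ phases proves Theorem 3.2. ∎

## 5 A Matching Lower Bound

For a gap profile, let $\nu$ be the number of ranges $(2^{-j-1},2^{-j}]$ that contain a gap. Under the hypotheses below, $\nu\le\log T$.

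**Theorem 5.1.** *Let $\rho\ge T^{-1/2}$, and consider a learner with $B\ge1$ bits and $\mathrm{Reg}^{\rm adv}\le\rho T$. Fix a profile with at least $K/2$ positive gaps, all in $[6\rho,1/4]$, and suppose $800\nu B\le K$. On some Bernoulli instance with this profile,*

$$\mathrm{Reg}^{\rm sto}=\Omega\Big(\sum_{i:\Delta_i>0}\frac1{\Delta_i}+\frac K{\Delta_{200B}+\rho}\Big).$$

*The first term is a lower bound without any restriction on $B$.*

Suppose $\rho$ exceeds a sufficiently large multiple of $L^{10}\sqrt{K/T}$. Then Theorem 3.2, with capacity $200B$ and tolerance $\rho/2$, attains this bound up to logarithmic factors using $\tilde O(B)$ bits. If instead $800\nu B>K$, capacity $K-1$ uses $\tilde O(B)$ bits and attains the first term alone. This establishes (1).

Two profiles illustrate the result.

- **Constant gaps.** Give $\lceil K/2\rceil$ arms gap $1/4$ and make the others optimal. If $B\le K/800$, an adversarial guarantee $R\in[\sqrt T,T/24]$ forces $\mathrm{Reg}^{\rm sto}=\Omega(KT/R)$. Without that guarantee, scanning the arms once and committing gives $O(K\log T)$ regret with $O(\log T)$ bits.
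- **A unique optimal arm.** Give ranks $2,\dots,200B$ gap $\Delta\in[6\rho,B/K]$ and all later ranks gap $1/4$, where $B\le K/1600$. The regret then exceeds $\sum_{i\ge2}1/\Delta_i$ by a factor $\Omega(K/B)$.

*Proof of Theorem 5.1.* Assign the means $\frac12+\Delta_i$ to the arms by a uniformly random permutation, and use independent Bernoulli losses. We call $i$ the *rank* of the arm assigned $\Delta_i$. It suffices to bound the regret averaged over the permutation.

Within a time window, we generate the successive observations of each arm from its own stack of independent samples. Define $n_\gamma=\lfloor1/(1200\gamma^2)\rfloor$. We use Pinsker's inequality together with

$$\mathrm{kl}(p,q)\le\tfrac{16}3(p-q)^2\qquad\text{for }p,q\in[\tfrac14,\tfrac34].\tag{6}$$

**Step 1: good arms must be revisited.**

**Lemma 5.2.** *Fix the permutation, an arm $a$, and a window $W=\{t_0+1,\dots,t_0+|W|\}\subseteq[T]$. Suppose $\Delta(a)\le\gamma\le1/4$ and $\gamma|W|\ge6(\rho T+\Delta(a)t_0)$. With probability at least $1/2$, arm $a$ is played more than $n_\gamma$ times in $W$.*

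*Proof.* The hypothesis gives $\gamma\ge6\rho$ and $\gamma^2|W|\ge36\rho^2T\ge36$. In particular, $|W|\ge2n_\gamma$.

Consider the alternative random table in which $a$ has mean $\frac12-\gamma$ during $W$ and all losses are zero after $W$. Let $E$ be the event that $a$ is played at most $n_\gamma$ times in $W$. This event depends on the stack of $a$ only through its first $n_\gamma$ entries. By (6), its probabilities under the two tables differ by at most $\sqrt{32n_\gamma\gamma^2/3}<1/10$.

If $E$ has original probability above $1/2$, its alternative probability is at least $2/5$. The expected regret against $a$ on the alternative table is then at least

$$\tfrac25\gamma(|W|-n_\gamma)-\Delta(a)t_0\ge\tfrac15\gamma|W|-\Delta(a)t_0>\rho T.$$

That table is drawn independently of the learner, so this contradicts the adversarial guarantee. ∎

Taking $W=[T]$ and $\gamma=\Delta(a)$ shows that every suboptimal arm contributes regret at least

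$$\frac{\Delta(a)(n_{\Delta(a)}+1)}2\ge\frac1{2400\,\Delta(a)}.\tag{7}$$

This proves the first term of the theorem.

**Step 2: revisiting good arms forces visits to bad arms.** Set $m=200B$ and $\bar\Delta=\Delta_m+\rho$. Call ranks $1,\dots,m$ *good*. For $\gamma\in\{\frac14,\frac18,\dots\}$, define the class

$$\mathcal C_\gamma=\{i:\gamma/2<\Delta_i\le\gamma,\ \Delta_i>12\bar\Delta\}.$$

No class contains a good rank.

**Lemma 5.3.** *Suppose $|\mathcal C_\gamma|\ge m$, and let $W$ be a window with $\gamma|W|\ge6\bar\Delta T$. The expected number of ranks in $\mathcal C_\gamma$ played more than $n_\gamma$ times in $W$ is at least $|\mathcal C_\gamma|/7$.*

*Proof.* By averaging over subsets, it suffices to prove the bound $m/7$ for any fixed $m$ ranks in $\mathcal C_\gamma$. Call these ranks *bad* and pair them with the good ranks. Condition on the unordered pair of arm labels for each pair, and on the labels of all other ranks. The orientations $\sigma_1,\dots,\sigma_m$, which specify the good arm in each pair, remain independent and uniform.

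For pair $l$, consider the first $n_\gamma$ entries of its two stacks. By (6), their joint laws under the two orientations have total variation distance at most $1/10$. These laws can therefore be written as

$$\tfrac9{10}P_l+\tfrac1{10}P_l^+\qquad\text{and}\qquad\tfrac9{10}P_l+\tfrac1{10}P_l^-.$$

Generate the entries using an independent flag $F_l\sim\mathrm{Bernoulli}(1/10)$, with the common law $P_l$ used when $F_l=0$.

For each state $x\in\{0,1\}^B$, run the learner through $W$ starting from $x$. All these runs use the same stacks and internal randomness. Set $Z_l^x=0$ if $F_l=1$ or if neither arm of pair $l$ is played more than $n_\gamma$ times. Otherwise, set $Z_l^x=1$ if the good arm is the first to exceed this count, and $Z_l^x=-1$ if the bad arm is.

Fix $x$. For each unflagged pair, postpone revealing its orientation and remaining stack entries until the run first requests an entry beyond the first $n_\gamma$. The requested label is chosen before this revelation, so $Z_l^x$ is then a fresh uniform sign. It follows that

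$$\mathbb E\exp\Big(\theta\sum_lZ_l^x\Big)\le(\cosh\theta)^m\le e^{m\theta^2/2}\qquad(\theta>0).$$

Summing over the $2^B$ states, applying Jensen's inequality, and optimizing $\theta$ gives

$$\mathbb E\max_x\sum_lZ_l^x\le\sqrt{2mB\log2}\le m/10.$$

The actual run is one of these runs, however its starting state depends on the orientations. Its signs therefore satisfy $\mathbb E\sum_lZ_l\le m/10$. Moreover,

$$\mathbb I\{\text{good arm }l\text{ is played more than }n_\gamma\text{ times}\}\le F_l+Z_l+2\,\mathbb I\{Z_l=-1\}.$$

By Lemma 5.2, the left side has expectation at least $1/2$. Summing over $l$ gives

$$\mathbb E\,|\{l:Z_l=-1\}|\ge\tfrac12\big(\tfrac m2-\tfrac m{10}-\tfrac m{10}\big)\ge\tfrac m7.$$

In each of these pairs, the bad arm is played more than $n_\gamma$ times. ∎

**Step 3: sum over windows and classes.** Consider a class with $|\mathcal C_\gamma|\ge m$. Since $\gamma>12\bar\Delta$ and $\bar\Delta T\ge1$,

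$$\lceil6\bar\Delta T/\gamma\rceil\le12\bar\Delta T/\gamma\le T.$$

Hence $[T]$ contains at least $\gamma/(24\bar\Delta)$ disjoint windows to which Lemma 5.3 applies. Playing a rank in $\mathcal C_\gamma$ more than $n_\gamma$ times costs at least $1/(2400\gamma)$. The regret contributed by this class is therefore at least

$$\frac\gamma{24\bar\Delta}\cdot\frac{|\mathcal C_\gamma|}7\cdot\frac1{2400\gamma}=\Omega\Big(\frac{|\mathcal C_\gamma|}{\bar\Delta}\Big).$$

By (7), every suboptimal rank with gap at most $12\bar\Delta$ also contributes $\Omega(1/\bar\Delta)$. The only suboptimal ranks not yet counted lie in classes of size below $m$, and there are at most $\nu m\le K/4$ of them. At least $K/4$ ranks have been counted, so the regret is $\Omega(K/\bar\Delta)$. Averaging this bound with the sum of (7) proves the theorem. ∎

## 6 Conclusion

We determined, up to polylogarithmic factors, how memory and adversarial robustness jointly limit stochastic regret on nondegenerate gap profiles. The governing quantity is the gap of the best arm that does not fit in memory. The logarithmic powers in our upper bound are large, and most come from Lemma 3.1, which the main proof uses only as a black box. Reducing them, obtaining tight bounds for degenerate profiles, and handling corrupted stochastic losses remain open.

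## A Omitted Details

### A.1 Proof of Lemma 2.1

For $\eta\in(0,1]$, the inequality $e^x\le1+x+x^2$ on $[-1,1]$ shows that

$$\exp\Big(\eta\sum_{u\le t}(X_u-\mathbb E[X_u\mid\mathcal F_{u-1}])-\eta^2\sum_{u\le t}\mathbb E[X_u^2\mid\mathcal F_{u-1}]\Big)$$

is a supermartingale. By Ville's inequality, all centered partial sums are at most $\eta v+L/\eta$, except with probability $e^{-L}$. Take $\eta=\min\{1,\sqrt{L/v}\}$ and repeat the argument for $-X_t$. The last claim follows from $2\sqrt{vL}\le vr/5$ and $L\le vr/100$. ∎

### A.2 Proof of Lemma 3.1

If $T\le L^{18}$, playing any fixed arm of $V$ satisfies the lemma. We may therefore assume $T>L^{18}$, which implies $L\ge2000$.

Replace $n$ by the smallest power of two that is at least $\min\{n,T\}$. For this $n$, we construct a learner whose regret after $n$ rounds against any fixed $a^\star\in V$ is at most $22L^{8.5}\sqrt{Kn}$, except with probability $T^{-12}$.

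This suffices. For each of the at most $T$ prefixes, set the later losses to zero and take $a^\star$ to be the best arm of $V$ on that prefix. A union bound and the inequality $22\sqrt2\le\sqrt L$ then give the lemma.

**Construction.** The learner is a stack of layers, each designed to remove a fraction $\lambda$ of the regret of the layer below. Set

$$\lambda=\frac1{3L^5},\qquad M=3L^6,\qquad\pi_0=(1-\lambda)^M,$$

$$\pi_k=\lambda(1-\lambda)^{M-k},\qquad m_k=\Big\lceil\sqrt{\pi_kn/K}\Big\rceil\qquad(k\in[M]).$$

The numbers $\pi_0,\dots,\pi_M$ sum to one. A *dyadic interval* is a set $\{j2^h+1,\dots,(j+1)2^h\}\subseteq[n]$ with integers $j,h\ge0$. There are fewer than $2n$ such intervals, and they have $H=1+\log_2n\le L/2$ different lengths.

At the start of each dyadic interval $I$, every layer $k\in[M]$ creates a *challenger*. It has an independent uniform arm from $V$, a counter $z=0$, and score zero. Challengers are ordered by seniority: earlier creation comes first, and ties favor the longer interval.

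Each layer has $L^2$ cells, of which $H+H^2$ are used. At the start of round $t$, the challenger created for $I$ is treated as follows.

- If $t\in I$, it occupies a cell reserved for intervals of length $|I|$.
- If $t>\max I$ and its score is zero, it is deleted.
- Otherwise, it claims the cell $(\lfloor\log_2\text{score}\rfloor,\lfloor\log_2\text{age}\rfloor)$, where its age is $t-\min I+1$.

If several challengers claim one cell, the most senior stays and the others are permanently evicted. Each cell needs $O(L)$ bits, so the total memory is $O(ML^3)=O(L^9)$.

In round $t$, let $i_{0,t}$ be a fixed arm of $V$. Each layer $k$ draws a uniform cell and an independent uniform $\xi_{k,t}\in[2m_k]$. If that cell is occupied and its counter satisfies $\xi_{k,t}\le z$, the layer's proposal $i_{k,t}$ is the occupant's arm. Otherwise, $i_{k,t}=i_{k-1,t}$.

The learner draws $\kappa_t\sim\pi$ and plays $i_{\kappa_t,t}$. An update occurs only if $\kappa_t=k\ge1$, the cell drawn by layer $k$ is occupied, and the observed loss is one. In that case, the occupant's counter is updated by

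$$z\gets z-1\ \text{ if }\xi_{k,t}\le z,\qquad z\gets z+1\ \text{ if }z<\xi_{k,t}\le2z+2.$$

When a counter reaches $m_k$, it is reset to zero and the challenger scores one point. Thus $2z+2\le2m_k$ at the start of every round. The two extra values that allow an increase play a role similar to implicit exploration [Neu15].

**Notation for the analysis.** Call $\kappa_t$, the drawn cells, and the $\xi_{k,t}$ the *round variables*. Let $\mathcal F_t$ be generated by all challenger arms and the round variables through time $t$. Define

$$g_{k,t}=\mathbb E[\ell_{t,i_{k,t}}\mid\mathcal F_{t-1}],\qquad R_k=\sum_{t=1}^n(g_{k,t}-\ell_{t,a^\star}).$$

A layer is updated only when its own proposal is played. Hence $i_{k-1,t}$ and $g_{k-1,t}$ are determined by the round variables and the arms in layers below $k$.

In Steps 1–3, fix $k\ge1$ and write $\pi=\pi_k$ and $m=m_k$. Let $\Sigma$ be the total number of points ever scored in this layer.

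**Step 1: points certify improvement.** Let $X_t\in\{-1,0,1\}$ be the counter change in layer $k$ at time $t$, before any reset. Counters start at zero and stay nonnegative, so $m\Sigma\le\sum_tX_t$.

Summing over the current challengers, with arms $a$ and counters $z$, gives

$$g_{k-1,t}-g_{k,t}=\frac1{2mL^2}\sum_{(a,z)}z\,(g_{k-1,t}-\ell_{t,a}).$$

There are at most $L^2$ current challengers, so

$$\mathbb E[X_t\mid\mathcal F_{t-1}]=\frac\pi{2mL^2}\sum_{(a,z)}\big((z+2)g_{k-1,t}-z\ell_{t,a}\big)\le\pi(g_{k-1,t}-g_{k,t})+\frac\pi m.$$

Also $\mathbb E[X_t^2\mid\mathcal F_{t-1}]\le\pi$. By Lemma 2.1, except with probability $2e^{-L}$,

$$m\Sigma\le\pi(R_{k-1}-R_k)+\frac{\pi n}m+2\sqrt{\pi nL}+L.\tag{8}$$

**Step 2: an arm with a large advantage scores.** For each dyadic interval $I$, define a *ghost* challenger with arm $a^\star$. It follows the same rules and uses the same round variables as a real challenger, but it ignores collisions and does not affect play. Explicitly, when $\kappa_t=k$ and its cell is drawn, its counter decreases by $\ell_{t,a^\star}$ if $\xi_{k,t}\le z$, and increases by $\ell_{t,i_{k-1,t}}$ if $z<\xi_{k,t}\le2z+2$. If the real challenger for $I$ draws $a^\star$, it coincides with this ghost until it is evicted.

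Call a dyadic interval $J$ *heavy* if

$$\mathrm{Adv}(J)\triangleq\pi\sum_{t\in J}(g_{k-1,t}-\ell_{t,a^\star})\ge2mL^3.$$

Fix $I$ and $J$ with $\min J\ge\min I$, and set $\beta=\pi/(2mL^2)$. The counter of the ghost for $I$ rises with conditional probability $\beta(z+2)g_{k-1,t}$ and falls with conditional probability $\beta z\ell_{t,a^\star}$. Its new value $z'$, before any reset, therefore satisfies

$$\mathbb E\Big[\frac1{z'+1}\Bigm|\mathcal F_{t-1}\Big]\le\frac{1-\beta(g_{k-1,t}-\ell_{t,a^\star})}{z+1}\le\frac{e^{-\beta(g_{k-1,t}-\ell_{t,a^\star})}}{z+1}.$$

During $J$, consider the process

$$\frac1{z+1}\exp\Big(\beta\sum_{u\in J,\,u\le t}(g_{k-1,u}-\ell_{u,a^\star})\Big),$$

where $z$ is the counter after round $t$. Set it to zero once the ghost has been deleted or has scored in $J$. This is a nonnegative supermartingale with initial value at most one.

If $J$ is heavy and the ghost exists throughout $J$ without scoring there, the final value is at least $e^L/m$. This event has probability at most $me^{-L}$. By a union bound, it occurs for no pair $(I,J)$, except with probability $4n^2me^{-L}$.

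Let $J_1,\dots,J_N$ be the inclusion-minimal heavy intervals, in time order. They are disjoint. On the event just established, the ghost for $J_q$ scores in $J_q$, avoids deletion, and then scores in each of $J_{q+1},\dots,J_N$.

No singleton is heavy. The at most $NH$ dyadic intervals that contain some $J_q$ are thus the internal nodes of a binary tree whose at most $NH+1$ leaves partition $[n]$. No leaf is heavy, so

$$\pi R_{k-1}=\mathrm{Adv}([n])\le2mL^3(NH+1)\le mL^4(N+1).\tag{9}$$

**Step 3: evictions can be charged to points.** Call $q\in[N]$ *blocked* if the ghost for $J_q$ ever claims a cell occupied by a more senior real challenger. Such a collision cannot occur in a reserved cell.

Fix a real challenger created at time $b$, and a cell $(i,j)$. Let $q$ and $q'$ be the smallest and largest indices that it blocks in this cell. Let $t$ be a time at which it blocks $q$ there.

In any collision in this cell, both ages lie in $[2^j,2^{j+1})$. Also $b\le\min J_q$ by seniority. Therefore

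$$\min J_{q'}\le b+2^j-1\le\min J_q+2^j-1\le t.$$

Before round $t$, the ghost for $J_q$ has thus scored in each of $J_q,\dots,J_{q'-1}$. Its score is below $2^{i+1}$, so $q'-q+1\le2^{i+1}$.

A real challenger with final score $S$ visits only cells $(i,j)$ with $2^i\le S$. Summing over these cells shows that it blocks at most $4HS$ indices. In total, at most $4H\Sigma$ indices are blocked.

Now condition on all round variables and all arms in lower layers. This fixes the intervals $J_q$ and the ghosts. Reveal the arms of layer $k$ in order of seniority. A real challenger's trajectory depends only on its own arm and more senior arms. Whether $q$ is blocked is therefore known before the arm for $J_q$ is revealed, and that arm equals $a^\star$ with probability at least $1/K$.

Except with probability $(1-1/K)^{KL}\le e^{-L}$, one of the following holds.

- There are fewer than $KL$ unblocked indices, so $N\le4H\Sigma+KL$.
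- One of the first $KL$ unblocked indices, say $q$, draws $a^\star$. Then $q\le4H\Sigma+KL$. Its challenger is never evicted, so $\Sigma\ge N-q+1$.

In both cases, $N+1\le3L(\Sigma+K)$. Substituting into (9) gives

$$\lambda\pi R_{k-1}\le m\Sigma+mK.\tag{10}$$

**Step 4: combine the layers.** Suppose $\pi_kn\ge K$. The choice of $m_k$ gives

$$m_kK+\frac{\pi_kn}{m_k}+2\sqrt{\pi_knL}+L\le L\sqrt{K\pi_kn}.$$

Equations (8) and (10) then yield

$$R_k\le(1-\lambda)R_{k-1}+L\sqrt{Kn/\pi_k}.$$

If $\pi_kn<K$, we instead have $R_k\le n\le\sqrt{Kn/\pi_k}$. This covers $k=1$, since $\pi_1\le\pi_0\le e^{-L}$.

For $k\ge2$, we have $\pi_{k-1}=(1-\lambda)\pi_k$. Using $\sqrt{1-\lambda}\le1-\lambda/2$, induction gives

$$R_k\le\frac{2L}\lambda\sqrt{\frac{Kn}{\pi_k}}\qquad(k\in[M]).$$

Since $\sum_{k\ge1}\sqrt{\pi_k}\le2/\sqrt\lambda$ and $\pi_0R_0\le1$,

$$\sum_{k=0}^M\pi_kR_k\le1+4L\lambda^{-3/2}\sqrt{Kn}\le21L^{8.5}\sqrt{Kn}.$$

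The conditional mean of the played loss is $\sum_k\pi_kg_{k,t}$. A final application of Lemma 2.1 bounds the realized regret by $22L^{8.5}\sqrt{Kn}$.

The total failure probability is at most $\big(M(4n^2\max_km_k+3)+2\big)e^{-L}$. Since $M\le T$ and $n,m_k\le2T$, this is at most $T^{-12}$. ∎
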